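# Buying before placing in $k$-submodular maximization under a knapsack constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A knapsack constraint charges for the elements of a $k$-submodular solution and not for their positions. We ask how well the elements alone can be chosen, when a set is worth as much as its best placement. For every $k\ge2$, we show that securing a $1-\varepsilon$ fraction of the optimum with polynomially many queries takes $\Theta(1/\varepsilon)$ times the budget, for both monotone and non-monotone objectives. For monotone objectives with $k=1$, this factor is only logarithmic. With no extra budget, we obtain the ratio $0.527$ in the monotone case. For $k\ge10$ this is impossible if the positions must be returned too.

## 1. Introduction

Let $E$ be a set of $n$ elements and let $[k]=\{1,\dots,k\}$. A *solution* $\mathbf x\in(k+1)^E$ gives each element $e$ a position $\mathbf x_e\in[k]$, or leaves it out by setting $\mathbf x_e=0$. Its support is $P(\mathbf x)=\{e:\mathbf x_e\ne0\}$. A function $f:(k+1)^E\to\mathbb R_+$ is *$k$-submodular* if
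$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcup\mathbf y)+f(\mathbf x\sqcap\mathbf y)$$
for all $\mathbf x,\mathbf y$. Here $\sqcup$ and $\sqcap$ are the coordinatewise maximum and minimum, except that both give $0$ on two different nonzero positions. We write $\mathbf x\preceq\mathbf y$ if $\mathbf y$ agrees with $\mathbf x$ on $P(\mathbf x)$, and call $f$ *monotone* if it is nondecreasing in this order. Throughout, $k\ge2$, $f(\mathbf 0)=0$, and $f$ is given by a value oracle.

Each element has a nonnegative integer cost $c_e\le L$, where $L>0$ is the budget. The problem **M$k$K**, studied by Xiao, Liu, Zhou and Li [1], is to maximize $f(\mathbf x)$ subject to $c(P(\mathbf x))\le L$. We denote its optimal value by $\mathrm{OPT}$.

A solution makes two decisions, and only one of them costs money. In sensor placement, for example, the budget goes into leasing sites, while the sensor type at a site can be changed later. The known barrier near $1/2$ for M$k$K comes from the second decision, since it is already present without a constraint. This leaves open how hard it is to spend the budget well.

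**Our contributions.** Define the value of a set $S\subseteq E$ by
$$h(S)=\max\{f(\mathbf x):P(\mathbf x)\subseteq S\}.$$
The *purchase problem* **P$k$K** asks for a set $S$ with $c(S)\le\beta L$ and with $h(S)$ large compared to $\mathrm{OPT}$. The factor $\beta\ge1$ is given. The function $h$ need not be submodular, and our algorithms never evaluate it.

1. For monotone $f$, a deterministic algorithm achieves the ratio $1-\varepsilon$ with $\beta=2/\varepsilon$. If $\mathrm{OPT}$ is known, $\beta=1/\varepsilon$ suffices. For non-monotone $f$, a randomized algorithm achieves $1-\varepsilon$ with $\beta=O(1/\varepsilon)$ (Theorems 1 and 2).
2. For every $k\ge2$, the ratio $1-\varepsilon$ requires $\beta\ge(1-o(1))/(2\varepsilon)$. This holds even for monotone $f$, unit costs, known $\mathrm{OPT}$, and an exact oracle for $h$. If queries may cost at most $(\beta+1)L$, as those in Theorem 1 do, then $\beta\ge(1-o(1))/\varepsilon$ is required, so the leading constant is optimal as well (Theorem 3).
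3. For monotone $f$ and $\beta=1$, a randomized algorithm achieves the ratio $0.527$. The ratio is $0.558$ when all costs are small (Theorem 4).

The order $\Theta(1/\varepsilon)$ is thus settled. We do not determine the best ratio at $\beta=1$. It is at most $1-1/\mathrm e$ by [11], because $f$ may depend on the support only.

**Related work.** The greedy algorithm with partial enumeration in [1] was shown there to have ratios $\frac12(1-\mathrm e^{-2})$ and $\frac13(1-\mathrm e^{-3})$ for monotone and non-monotone M$k$K. Wang [5] improved these to $1/2$ and $1/3$, and Chen et al. [6] obtained a randomized ratio $1/2$ in the non-monotone case. Without constraints, monotone functions admit the ratio $k/(2k-1)$ [3], and any larger constant requires exponentially many queries [4]. Hence no amount of extra budget lets a polynomial algorithm exceed $k/(2k-1)$ if it must return the positions.

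The closest work concerns $k=1$. For monotone submodular functions, greedy reaches $1-\varepsilon$ with $\beta=1+\ln(1/\varepsilon)$; see [8]. For non-monotone ones, Crawford [9] and Feldman and Kuhnle [8] collect an enlarged set and then solve unconstrained problems on it. The latter obtain $1/2-\varepsilon$ with $\beta=O(1/\varepsilon)$. Kuhnle [10] studies small sets that contain a good feasible solution.

Several of our tools are borrowed. Hybrids of an optimal and a greedy solution are used in [1, 2], and in continuous form in [7]. Random choices among the best positions appear in [3, 6], subsampling of greedy choices in [13], and explicit distributions of solutions in [12]. The weight $\mathrm e^{t-1}$ comes from non-oblivious search [14, 15]. Our lower bound hides a planted solution, as in [3, 18].

## 2. Preliminaries

For $e\notin P(\mathbf x)$, let $\Delta_{e,i}f(\mathbf x)$ be the gain from adding $e$ to $\mathbf x$ in position $i$. The function $f$ is *orthant submodular* if these gains are nonincreasing with respect to $\preceq$. It is *pairwise monotone* if $\Delta_{e,i}f(\mathbf x)+\Delta_{e,j}f(\mathbf x)\ge0$ whenever $i\ne j$.

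We fix an optimal solution $\mathbf o$ and put $\mu=\max_{e,i}\Delta_{e,i}f(\mathbf 0)$. Singletons are feasible, so $\mu\le\mathrm{OPT}$. We assume $\mu>0$, since otherwise $f=0$.

**Lemma 1** ([2]). *The $k$-submodular functions are exactly the orthant submodular, pairwise monotone functions.*

**Lemma 2** ([5]). *M$k$K has a deterministic algorithm with $O(n^3k^2)$ queries whose ratio is $1/2$ for monotone $f$ and $1/3$ in general.*

Let $\Omega$ be the set of $x\in\mathbb R_+^{E\times[k]}$ with $|x_e|:=\sum_i x_{e,i}\le1$ for all $e$. The *multilinear extension* $F(x)$ is the expected value of $f$ when each $e$ independently takes position $i$ with probability $x_{e,i}$ [7]. The derivative $\partial_{e,i}F(x)$ is the expected gain of $(e,i)$ over the other elements. It is therefore nonincreasing in $x$, and it lies in $[0,\mu]$ when $f$ is monotone. In particular,
$$\langle\nabla F(y),y-x\rangle\le F(y)-F(x)\le\langle\nabla F(x),y-x\rangle\qquad(x\le y).\tag{1}$$

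For $z\in[0,1]^E$, let
$$\bar h(z)=\max\{F(x):x\in\Omega,\ |x_e|\le z_e\text{ for all }e\}.$$
The next lemma is pipage rounding [17] in the form we need.

**Lemma 3.** *Given $z$, one can draw a set $S$, without querying $f$, such that $c(S)\le\langle c,z\rangle+\max_{e:z_e>0}c_e$ and $\mathbb E\,h(S)\ge\bar h(z)$.*

*Proof.* Let $x$ attain $\bar h(z)$. Let $g(S)$ be the value of $F$ at the point with entries $x_{e,i}/z_e$ for $e\in S$ with $z_e>0$, and zero elsewhere. Then $g$ is submodular and $g\le h$. Its multilinear extension takes the value $F(x)$ at $z$.

While two elements $e,e'$ of positive cost are fractional, move $z$ along $\pm(c_{e'}\mathbf 1_e-c_e\mathbf 1_{e'})$ until one becomes integral. Choose the sign so that the move has mean zero. The cost is preserved, and the multilinear extension of $g$ is convex along this line. Finally, round the remaining coordinates independently. At most one of them has positive cost. ∎

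## 3. A damped greedy algorithm for P$k$K

Buying an element never hurts, but placing it wrongly can destroy the marginal gains of the optimal elements not yet seen. Our algorithm therefore keeps a distribution of tentative solutions. It places a purchased element in only enough of them to recover the element's price $\lambda c_e$. This price then also bounds the damage.

To place $e$ in a solution $\mathbf s$, we use the following *placement rule*. If $f$ is monotone, or if the second largest gain of $e$ at $\mathbf s$ is negative, take a best position. Otherwise, choose between the two best positions by a fair coin. Put $d=1$ in the monotone case and $d=2$ in the non-monotone case.

---

**Algorithm 1.** Damped greedy

**Input:** A price $\lambda$, a spending limit $B$, and a positive integer $M$.

1. Set $S=\varnothing$. Create a list of $M$ entries $(w_j,\mathbf s_j)=(1/M,\mathbf 0)$.
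2. For each $e\in E$, in any order:
   - (a) Compute $y_j=\max_i\Delta_{e,i}f(\mathbf s_j)$ for every entry.
   - (b) If $\sum_jw_jy_j\le\lambda c_e$, *reject* $e$ and go to the next element.
   - (c) If $c(S)+c_e>B$, return $S$. Otherwise add $e$ to $S$.
   - (d) Choose a set $J$ of entries with $\sum_{j\in J}w_jy_j=\lambda c_e$. To obtain equality, split at most one entry into two copies that share its weight.
   - (e) Independently for each $j\in J$, place $e$ in $\mathbf s_j$ by the placement rule.
3. Return $S$.

---

**Lemma 4.** *Let $\mathbf s\preceq\mathbf x$ and $e\notin P(\mathbf x)$. Let $y$ be the largest gain of $e$ at $\mathbf s$, and let $i$ be the position chosen by the rule at $\mathbf s$. Then*
$$|\Delta_{e,i}f(\mathbf x)|\le y,\qquad \mathbb E\,\Delta_{e,i}f(\mathbf s)\ge y/d,\qquad \mathbb E\,\Delta_{e,i}f(\mathbf x)\ge0.$$

*Proof.* All gains of $e$ at $\mathbf x$ are at most $y$ by orthant submodularity. By pairwise monotonicity, they are then at least $-y$. The second inequality is immediate from the rule.

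The third is clear for monotone $f$, and it is pairwise monotonicity when a coin is used. In the remaining case, some position other than $i$ has negative gain at $\mathbf s$, and hence at $\mathbf x$. So $i$ has positive gain at $\mathbf x$. ∎

For the analysis, attach a hybrid solution $\mathbf o_j$ to each entry. It agrees with $\mathbf s_j$ on $P(\mathbf s_j)$. It agrees with $\mathbf o$ on all other elements that have not been rejected, and it omits the rejected ones. Define
$$V_1=\sum_jw_jf(\mathbf s_j),\qquad V_2=\sum_jw_jf(\mathbf o_j).$$
Initially $V_1=0$ and $V_2=\mathrm{OPT}$. Splitting an entry changes neither quantity.

**Lemma 5.** *Let $\Lambda=\min\{\lambda(B-L)/d,\ \mathrm{OPT}-\lambda L\}$. The output of Algorithm 1 satisfies:*

*(I) if $f$ is monotone, $h(S)\ge\Lambda$;*

*(II) if $f$ is non-monotone, $\mathbb E\,h(S)\ge\Lambda-2\sqrt{\lambda B\cdot\mathrm{OPT}/M}$.*

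*Proof.* Consider the iteration for $e$, conditioned on the past. Let $\mathbf x_j$ be $\mathbf o_j$ with $e$ removed, so that $\mathbf s_j\preceq\mathbf x_j$.

**Case 1. $e$ is rejected.** Then $V_1$ does not change, and neither does $V_2$ if $e\notin P(\mathbf o)$. If $e\in P(\mathbf o)$, then $V_2$ decreases by
$$\sum_jw_j\Delta_{e,\mathbf o_e}f(\mathbf x_j)\le\sum_jw_jy_j\le\lambda c_e.$$

**Case 2. $e$ is bought.** By Lemma 4, the expected increase of $V_1$ is at least $\lambda c_e/d$. Only the hybrids with $j\in J$ change, and we change them in two steps. First we remove $e$. This has no effect if $e\notin P(\mathbf o)$, and otherwise lowers $V_2$ by at most $\sum_{j\in J}w_jy_j=\lambda c_e$. Then we insert $e$ in its new position. By Lemma 4, this does not lower $V_2$ in expectation.

Let $N_1$ and $N_2$ be the total deviations of the increments of $V_1$ and $V_2$ from their conditional expectations. At termination,
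$$V_1\ge\lambda c(S)/d+N_1,\qquad V_2\ge\mathrm{OPT}-\lambda L+N_2.$$
If the algorithm stops in Step 2(c), then $c(S)>B-L$ and $h(S)\ge V_1$. If it stops in Step 3, then every hybrid is supported in $S$, so $h(S)\ge V_2$. In both cases,
$$h(S)\ge\Lambda-|N_1|-|N_2|.\tag{2}$$
For monotone $f$ no coin is used, so $N_1=N_2=0$. This proves (I).

In general, consider an iteration that buys $e$. By independence and Lemma 4, each of the two increments has conditional variance at most
$$\sum_{j\in J}w_j^2y_j^2\le\frac{\mathrm{OPT}}M\,\lambda c_e,$$
because $w_j\le1/M$ and $0\le y_j\le\mathrm{OPT}$. Martingale differences are orthogonal and $c(S)\le B$. Hence $\mathbb EN_1^2$ and $\mathbb EN_2^2$ are at most $\lambda B\cdot\mathrm{OPT}/M$, and (2) gives (II). ∎

Suppose now that we have a number $v$ with $v\le\mathrm{OPT}\le\gamma v$. Lemma 2 supplies one with $\gamma=2$ for monotone $f$ and $\gamma=3$ in general. If $\mathrm{OPT}$ is known, we take $\gamma=1$. For $0<\varepsilon<1$, set
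$$\lambda=\varepsilon v/L,\qquad B=d\gamma L/\varepsilon.$$
Then
$$\Lambda=\min\{\gamma v-\varepsilon v/d,\ \mathrm{OPT}-\varepsilon v\}\ge(1-\varepsilon)\mathrm{OPT}.\tag{3}$$

**Theorem 1.** *For monotone $f$ and $M=1$, Algorithm 1 is deterministic and returns $S$ with*
$$c(S)\le\gamma L/\varepsilon,\qquad h(S)\ge(1-\varepsilon)\mathrm{OPT}.$$
*It makes $O(n^2k)$ queries, each of cost at most $(\gamma/\varepsilon+1)L$.*

*Proof.* The list never has more than $M+n$ entries. Each query is supported in the current set $S$ together with one more element. The value bound follows from Lemma 5(I) and (3). ∎

**Theorem 2.** *For non-monotone $f$, $\delta>0$ and $M=\lceil8\gamma/\delta^2\rceil$, Algorithm 1 returns $S$ with*
$$c(S)\le2\gamma L/\varepsilon,\qquad \mathbb E\,h(S)\ge(1-\varepsilon-\delta)\mathrm{OPT}.$$
*It makes $O(nk(n+\gamma/\delta^2))$ queries.*

*Proof.* The queries are counted as before. Since $\lambda B\le2\gamma\,\mathrm{OPT}$, the error term in Lemma 5(II) is at most $\delta\,\mathrm{OPT}$. Now apply (3). ∎

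## 4. A lower bound for P$k$K

We now show that two positions already rule out the logarithmic budget that suffices for $k=1$. Our instance has a valuable set $X$ and a large pool $D$. A hidden subset of the pool is needed to complete the optimum, but its advantage appears only when $X$ is placed close to a hidden pattern.

Fix a large $\beta$, and put
$$\eta=1/\lceil\beta^{1/3}\rceil,\qquad K=\eta^{-2},\qquad\tau=(1+\eta)(\beta+1).$$
Let $m$ be a large integer and $r=m/\eta$. The ground set is the disjoint union of $X$ and $D$, with $|X|=m$ and $|D|=\lceil4\tau/\eta\rceil r$. All costs are $1$, and $L=m+r$. Choose a pattern $\sigma\in\{1,2\}^X$ and an $r$-element set $H\subseteq D$, uniformly and independently.

For a solution $\mathbf x$, define
$$p=\frac{|P(\mathbf x)\cap X|}{m},\qquad t=\frac{|P(\mathbf x)\cap D|}{r},\qquad a=\frac{|P(\mathbf x)\cap H|}{r},$$
$$u=\frac{|\{e\in X:\mathbf x_e=\sigma_e\}|-|\{e\in X:\mathbf x_e=3-\sigma_e\}|}{m}.$$
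Every solution of cost at most $(\beta+1)L$ has $t\le\tau$.

Let $Q(p)=(1-p)+\eta(1-p)^2$. Let $\chi$ be the continuously differentiable function with $\chi=0$ on $(-\infty,\eta]$, $\chi''=1/\eta$ on $(\eta,2\eta)$, and $\chi'=1$ on $[2\eta,\infty)$. Thus $0\le\chi'\le1$ and $\chi(1)=1-3\eta/2$.

We use two choices of functions $A$ and $b$ of the set $Y=P(\mathbf x)\cap D$, where $s_+=\max\{s,0\}$:
$$\begin{aligned}
&\text{(I)}&&A=\tfrac12(2\tau+K-t)_+^2,&&b=(2\tau-t)_+;\\
&\text{(II)}&&A=(\tau-t+a)_+-a+K+1,&&b=1.
\end{aligned}$$
In either case, put $R=(a-\eta)b$ and
$$f(\mathbf x)=C-Q(p)A-b+\chi(u)R,\qquad C=(1+\eta)A(\varnothing)+b(\varnothing).\tag{4}$$

**Lemma 6.** *For both choices, $f$ is monotone and $k$-submodular, with $f(\mathbf 0)=0$ and $f\le C$. Moreover, $\mathrm{OPT}$ does not depend on $(\sigma,H)$, and $\mathrm{OPT}\ge C-3\eta\,b(\varnothing)$.*

*Proof.* We first check three properties.

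- (a) $A$ and $b$ are nonnegative, nonincreasing and supermodular in $Y$.
- (b) $|R|\le b\le A/K$.
- (c) Adding an element to $Y$ lowers $A$ by at least the absolute change in $R$.

For choice (I), both functions are convex and nonincreasing in $|Y|$, which gives (a). Property (b) follows from $(b+K)^2/2\ge Kb$. If $t\ge2\tau$, then $R$ stays zero. If $t<2\tau$, then $R$ changes by at most $(b+1)/r$, while $A$ falls by at least $(b+K-1/r)/r$. This gives (c).

For choice (II), $A$ is a convex nonincreasing function of $|Y\setminus H|$ plus a nonincreasing modular function, and $A\ge K$. This gives (a) and (b). An element of $H$ lowers $A$ by $1/r$ and raises $R$ by $1/r$. Any other element leaves $R$ unchanged. This gives (c).

Now fix the positions on $X$ and write $f=C-Q(p)A-\omega b$, where $\omega=1-(a-\eta)\chi(u)$. The function $\omega$ is nonnegative, nonincreasing and modular in $Y$. A product of nonnegative, nonincreasing, supermodular functions has the same three properties. Hence $f\le C$, and $f$ is monotone and submodular in $Y$.

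Next, adding $e\in X$ in position $i$ changes $(p,u)$ by $(1,\theta)/m$, where $\theta\in\{-1,0,1\}$ depends only on $(e,i)$. So
$$\Delta_{e,i}f(\mathbf x)=\int_0^{1/m}\bigl[-Q'(p+s)A+\theta\chi'(u+\theta s)R\bigr]\,ds.$$
We have $-Q'\ge1$ and $|\theta\chi'|\le1$. By (b), the integrand is nonnegative. By (c), it does not increase when an element of $D$ is added. When another element of $X$ is added, $(p,u)$ moves in some direction $(1,\theta')$, and the integrand changes at rate
$$-2\eta A+\theta\theta'\chi''R\le-2\eta Kb+b/\eta\le0.$$
Second differences are symmetric in the two added elements, so all pairs have been covered. Thus $f$ is monotone and orthant submodular, and Lemma 1 applies. The choice of $C$ gives $f(\mathbf 0)=0$.

Different pairs $(\sigma,H)$ give instances that differ only by renaming elements and positions. Finally, place $X$ according to $\sigma$ and add $H$. This solution is feasible and has $p=u=t=a=1$. Its value is
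$$C-\bigl(1-(1-\eta)(1-3\eta/2)\bigr)b(H)\ge C-3\eta\,b(\varnothing).\qquad∎$$

**Theorem 3.** *Fix $k\ge2$ and a sufficiently large $\beta$. Consider a randomized algorithm that is told $\mathrm{OPT}$, makes $\mathrm e^{o(n)}$ queries to $f$ and $h$, and returns $S$ with $c(S)\le\beta L$.*

*(I) On some monotone instance with unit costs,*
$$\mathbb E\,h(S)\le\Bigl(1-\frac{1-O(\beta^{-1/3})}{2\beta}\Bigr)\mathrm{OPT}.$$

*(II) If every query has cost at most $(\beta+1)L$, then on some such instance,*
$$\mathbb E\,h(S)\le\Bigl(1-\frac{1-O(\beta^{-1/3})}{\beta}\Bigr)\mathrm{OPT}.$$

*Proof.* For each part, use the corresponding choice of $A$ and $b$. By averaging, it suffices to consider a deterministic algorithm on the random instance.

Let $f_0=C-Q(p)A-b$. On every permitted query, $f_0$ depends only on $p$ and $t$. This is clear for (I). For (II), it holds because $t\le\tau$ gives $A=\tau-t+K+1$. In particular, $f_0$ can be regarded as a function of the support, independent of $(\sigma,H)$.

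For a fixed solution $\mathbf x$, we have $f(\mathbf x)=f_0(\mathbf x)$ unless $u>\eta$. Since $mu$ is a sum of at most $m$ independent random signs, this exception has probability at most $\mathrm e^{-\eta^2m/2}$.

For a fixed set $S$, monotonicity shows that $h(S)$ is attained by placing all of $S$. Some such placement has $u\le0$. By (4), therefore, $h(S)=f_0(S)$ unless $R>0$. For a permitted query, $R>0$ requires both $t\le2\tau$ and $a>\eta$. When $t\le2\tau$, we have $\mathbb Ea\le\eta/2$. Hoeffding's inequality for sampling without replacement then gives
$$\Pr[a>\eta]\le\mathrm e^{-\eta^2r/2}\le\mathrm e^{-\eta^2m/2}.$$

Run the algorithm with all queries answered by $f_0$. Its queries and its output $S_0$ are independent of $(\sigma,H)$. Since $n=O(m)$ for fixed $\beta$, a union bound shows that the following holds with probability $1-o(1)$ as $m\to\infty$: all answers are correct, the true run returns $S_0$, and
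$$h(S_0)=f_0(S_0)\le C-b(S_0\cap D).$$
On the remaining event, $h(S)\le C\le2\,\mathrm{OPT}$. Lemma 6 now gives
$$\frac{\mathbb E\,h(S)}{\mathrm{OPT}}\le1-\frac{b(S_0\cap D)-3\eta\,b(\varnothing)}{C}+o(1).$$
For (I), the numerator is at least $(1-6\eta)\tau$, and $C=2\beta^2(1+O(\eta))$. For (II), the numerator is $1-3\eta$, and $C=\beta(1+O(\eta))$. Taking $m$ large proves both parts. ∎

## 5. A randomized algorithm for P$k$K without extra budget

We turn to $\beta=1$. Optimally re-placing the output of the greedy algorithm of [1, 5] does not improve its ratio, for any fixed number $w$ of enumerated elements.

To see this, take $r\ge w$ triples $(\alpha_j,\alpha_j',\alpha_j'')$ with costs $1,3,3$, and let $L=4r$. For a small $\eta>0$, with brackets denoting indicators, let
$$f(\mathbf x)=\sum_j\Bigl([\mathbf x_{\alpha_j}\ne0]+d\,[\mathbf x_{\alpha_j}\ne1][\mathbf x_{\alpha_j'}\ne0]+\eta[\mathbf x_{\alpha_j}=1]+\eta[\mathbf x_{\alpha_j''}\ne0]\Bigr).$$
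This function is $k$-submodular for $d\in\{1,2\}$, and monotone for $d=1$. In every triple untouched by the enumeration, greedy puts $\alpha_j$ in position $1$, which makes $\alpha_j'$ look worthless. It then fills the budget with the elements $\alpha_j''$. Its support has value at most $(1+2\eta)r+dw$, whereas $\mathrm{OPT}\ge(1+d)r$.

To avoid this, we evaluate each element while the purchased ones are being placed gradually. For the rest of the section, $f$ is monotone, and
$$\kappa=1-\frac1{\mathrm e},\qquad\rho=\frac{2\kappa}{1+2\kappa}=\frac{2(\mathrm e-1)}{3\mathrm e-2}.$$

A *path* for $z\in[0,1]^E$ is given by piecewise constant positions $i_e(t)$, for $e\in E$ and $t\in[0,1]$. It starts at $x(0)=0$, and at time $t$ the coordinate $x_{e,i_e(t)}$ grows at rate $z_e$. Thus $|x_e(t)|=tz_e$. Define
$$g_e(t)=\partial_{e,i_e(t)}F(x(t)),\qquad G_e=\int_0^1(\kappa+\mathrm e^{t-1})g_e(t)\,dt.\tag{5}$$
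The path is *$\eta$-greedy* if $\partial_{e,i}F(x(t))\le g_e(t)+\eta/n$ for all $e,i,t$.

---

**Algorithm 2.** Gradient ascent on the purchase

**Input:** A monotone $f$ and $\delta\in(0,1)$.

1. Restrict $f$ to $E'=\{e:c_e\le\delta L\}$. Set $\mathcal K=\{z\in[0,1]^{E'}:\langle c,z\rangle\le L\}$, $T=\lceil n^2/\delta^2\rceil$ and $z^1=0$.
2. For $\ell=1,\dots,T$:
   - (a) Build a path for $z^\ell$ in $T$ equal time steps. At the start of each step, estimate all derivatives of $F$ by sampling. During that step, let $i_e$ be a position with the largest estimate for $e$, and call this estimate $\hat g_e$.
   - (b) Compute $\hat G^\ell$ from $\hat g$ as in (5).
   - (c) Let $z^{\ell+1}$ be the Euclidean projection of $z^\ell+\hat G^\ell/(2\mu\sqrt T)$ onto $\mathcal K$.
3. Choose $\ell\in[T]$ uniformly, and round $(1-\delta)z^\ell$ by Lemma 3.

---

The analysis rests on two inequalities. Early gains on optimal elements weaken the bound on the path's own value, but they strengthen the bound on the best placement. A suitable combination cancels them.

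**Lemma 7.** *For every $\eta$-greedy path for $z$ and every solution $\mathbf u$ with support $U$,*
$$2\kappa f(\mathbf u)\le(1+2\kappa)\bar h(z)+\langle G,\mathbf 1_U-z\rangle+2\eta.$$

*Proof.* Regard $\mathbf u$ as a point of $\Omega$ and split it as $u'+u''$. Here $u'$ and $u''$ put masses $z_e$ and $1-z_e$ on the coordinate $(e,\mathbf u_e)$, for $e\in U$. Put $V=\bar h(z)$ and
$$\varphi(t)=\int_0^t\sum_{e\notin U}z_eg_e,\qquad\psi(t)=\int_0^t\sum_{e\in U}z_eg_e,\qquad q(t)=\sum_{e\in U}(1-z_e)g_e(t).$$
Then
$$F(x(t))=\varphi(t)+\psi(t),\qquad q(t)-\varphi'(t)=\langle g(t),\mathbf 1_U-z\rangle.\tag{6}$$
Also let $I=\int_0^1\psi(t)\,dt=\int_0^1(1-t)\psi'(t)\,dt$.

**Step 1. The best placement.** Let $y(t)$ agree with $x(t)$ on $U$ and with $x(1)$ elsewhere. To go from $x(t)$ to $y(t)$, advance only the elements outside $U$. Their derivatives are then at least as large as on the original path, so
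$$F(y(t))\ge\varphi(1)+\psi(t).$$
The point $y(t)+(1-t)u'$ has mass $z_e$ on each element $e$, so its value is at most $V$.

Let $W(t)=F(y(t)+(1-t)u'+u'')$. Monotonicity gives $W(0)\ge f(\mathbf u)$. Since $\nabla F$ is nonnegative and nonincreasing, (1) gives, for almost all $t<1$,
$$-W'(t)\le\bigl\langle\nabla F\bigl(y(t)+(1-t)u'\bigr),u'\bigr\rangle\le\frac{V-\varphi(1)-\psi(t)}{1-t}.$$
It also gives $W(t)\le V+\langle\nabla F(x(t)),u''\rangle\le V+q(t)+\eta$. Hence
$$f(\mathbf u)\le V+q(t)+\eta+\int_0^t\frac{V-\varphi(1)-\psi(s)}{1-s}\,ds.$$
Integrate over $t\in[0,1]$. Exchanging the order of integration cancels the denominator, and we obtain
$$f(\mathbf u)\le2V-I+\int_0^1(q-\varphi')\,dt+\eta.\tag{7}$$

**Step 2. The path's own value.** Let $Z(t)=F(x(t)+(1-t)u'+u'')$, so that $Z(0)=f(\mathbf u)$. As above,
$$-Z'(t)\le\langle\nabla F(x(t)),u'\rangle\le\psi'(t)+\eta,$$
$$Z(t)\le F(x(t))+(1-t)\psi'(t)+q(t)+\eta.$$
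Therefore
$$f(\mathbf u)\le\varphi(t)+2\psi(t)+(1-t)\psi'(t)+q(t)+2\eta.$$
Multiply by $\mathrm e^{t-1}$ and integrate, using
$$\int_0^1\mathrm e^{t-1}(\varphi+\varphi')\,dt=\varphi(1),\qquad\int_0^1\mathrm e^{t-1}\psi\,dt=\int_0^1(1-\mathrm e^{t-1})\psi'\,dt.$$
The result is
$$\kappa f(\mathbf u)\le F(x(1))+\int_0^1\bigl[1-(1+t)\mathrm e^{t-1}\bigr]\psi'\,dt+\int_0^1\mathrm e^{t-1}(q-\varphi')\,dt+2\kappa\eta.$$
The bracket is concave in $t$. At $t=0$ it has value $\kappa$ and slope $-2/\mathrm e<-\kappa$, so it is at most $\kappa(1-t)$. Since $\psi'\ge0$ and $F(x(1))\le V$,
$$\kappa f(\mathbf u)\le V+\kappa I+\int_0^1\mathrm e^{t-1}(q-\varphi')\,dt+2\kappa\eta.\tag{8}$$

Add $\kappa$ times (7) to (8). The terms in $I$ cancel, and the lemma follows from (5), (6) and $3\kappa<2$. ∎

**Lemma 8.** *Algorithm 2 makes $\mathrm{poly}(n,k,1/\delta)$ queries and returns $S$ with $c(S)\le L$. For every feasible $\mathbf u$ supported in $E'$,*
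$$\mathbb E\,h(S)\ge\rho f(\mathbf u)-O(\delta)\,\mathrm{OPT}.$$

*Proof.* Lemma 3 gives $c(S)\le(1-\delta)L+\delta L=L$.

Each derivative is estimated by a mean of samples in $[0,\mu]$. By Hoeffding's inequality, polynomially many samples make all estimates accurate to within $\delta\mu/n$ with probability at least $1-\delta$. Assume that this event occurs.

During one time step, the distribution defining $F$ moves by at most $n/T$ in total variation. So each derivative changes by at most $n\mu/T\le\delta\mu/n$. It follows that every path is $4\delta\mu$-greedy, and that $|\hat G^\ell_e-G^\ell_e|\le4\delta\mu/n$.

Let $U=P(\mathbf u)$ and $\theta=1/(2\mu\sqrt T)$. We use the standard estimate for projected gradient ascent [16]. Since $\mathbf 1_U\in\mathcal K$,
$$\|z^{\ell+1}-\mathbf 1_U\|^2\le\|z^\ell-\mathbf 1_U\|^2-2\theta\langle\hat G^\ell,\mathbf 1_U-z^\ell\rangle+\theta^2\|\hat G^\ell\|^2.$$
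Summing over $\ell$ and using $\|\hat G^\ell\|^2\le4n\mu^2$, we get
$$\frac1T\sum_\ell\langle\hat G^\ell,\mathbf 1_U-z^\ell\rangle\le\frac{2n\mu}{\sqrt T}\le2\delta\mu.$$
Averaging Lemma 7 now yields
$$\frac1T\sum_\ell\bar h(z^\ell)\ge\rho f(\mathbf u)-O(\delta)\mu.$$
Finally, $F$ is concave along rays from the origin, so $\bar h((1-\delta)z)\ge(1-\delta)\bar h(z)$. Apply Lemma 3. The failure event loses at most a further $\delta\,\mathrm{OPT}$. ∎

It remains to handle expensive elements. We can enumerate them, but we cannot compare the resulting purchases, because $h$ is unavailable. We therefore choose at random between two candidates.

**Theorem 4.** *For monotone $f$ and every fixed $\delta\in(0,1)$, there is a randomized algorithm with $(nk)^{O(1/\delta)}$ queries that returns $S$ with $c(S)\le L$ and*
$$\mathbb E\,h(S)\ge\Bigl(\frac{4(\mathrm e-1)}{7\mathrm e-6}-O(\delta)\Bigr)\mathrm{OPT},\qquad\frac{4(\mathrm e-1)}{7\mathrm e-6}>0.5275.$$
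*If all costs are at most $\delta L$, then Algorithm 2 alone has ratio $\rho-O(\delta)$, where $\rho>0.5583$.*

*Proof.* The second statement is Lemma 8 with $\mathbf u=\mathbf o$.

For the first, write $\mathbf o=\mathbf b\sqcup\mathbf u$, where $\mathbf u$ is the part of $\mathbf o$ in $E'$ and $\mathbf b$ is the rest. Then $\mathbf b$ has fewer than $1/\delta$ elements, and $\mathrm{OPT}\le f(\mathbf b)+f(\mathbf u)$.

Enumerate all feasible solutions $\mathbf b'$ with at most $1/\delta$ elements. Extend each one by applying Lemma 2 to $f(\mathbf b'\sqcup\cdot)-f(\mathbf b')$, with the remaining elements and budget. The best solution $\mathbf s$ found satisfies
$$f(\mathbf s)\ge\tfrac12\bigl(\mathrm{OPT}+f(\mathbf b)\bigr)\ge\mathrm{OPT}-\tfrac12f(\mathbf u).$$

Return $P(\mathbf s)$ with probability $\pi=2\rho/(1+2\rho)$, and otherwise return the output of Algorithm 2. Since $(1-\pi)\rho=\pi/2$, Lemma 8 gives
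$$\mathbb E\,h(S)\ge\pi\bigl(\mathrm{OPT}-\tfrac12f(\mathbf u)\bigr)+(1-\pi)\rho f(\mathbf u)-O(\delta)\mathrm{OPT}=(\pi-O(\delta))\mathrm{OPT}.$$
Substituting the value of $\rho$ gives $\pi=4(\mathrm e-1)/(7\mathrm e-6)$. ∎

For small $\delta$, the two ratios in Theorem 4 exceed the threshold $k/(2k-1)$ of [4] when $k\ge10$ and $k\ge5$, respectively.

## References

[1] H. Xiao, Q. Liu, Y. Zhou, M. Li, Approximation algorithms for $k$-submodular maximization subject to a knapsack constraint, arXiv:2306.14520.

[2] J. Ward, S. Živný, Maximizing $k$-submodular functions and beyond, ACM Trans. Algorithms 12 (2016).

[3] S. Iwata, S. Tanigawa, Y. Yoshida, Improved approximation algorithms for $k$-submodular function maximization, SODA 2016.

[4] S. Chen, A tight oracle threshold for $k$-submodular maximization, arXiv:2610.26677.

[5] C. Wang, A 1/2-approximation for budgeted $k$-submodular maximization, arXiv:2507.12875.

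[6] S. Chen, S. Chen, S. Gao, Z. Jiang, C. Wang, W. Yang, Beyond 1/3-approximation: random greedy for constrained $k$-submodular maximization, arXiv:2609.15677.

[7] L. Huang, B. Wang, H. Zhou, On optimal approximations for $k$-submodular maximization via multilinear extension, arXiv:2107.07103.

[8] M. Feldman, A. Kuhnle, Bicriteria submodular maximization, arXiv:2507.10248.

[9] V. Crawford, Scalable bicriteria algorithms for non-monotone submodular cover, AISTATS 2023.

[10] A. Kuhnle, Submodular ground-set pruning: monotone tightness and a non-monotone separation, arXiv:2605.04428.

[11] G. L. Nemhauser, L. A. Wolsey, Best algorithms for approximating the maximum of a submodular set function, Math. Oper. Res. 3 (1978).

[12] N. Buchbinder, M. Feldman, Deterministic algorithms for submodular maximization problems, ACM Trans. Algorithms 14 (2018).

[13] M. Feldman, C. Harshaw, A. Karbasi, Greed is good: near-optimal submodular maximization via greedy optimization, COLT 2017.

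[14] Y. Filmus, J. Ward, Monotone submodular maximization over a matroid via non-oblivious local search, SIAM J. Comput. 43 (2014).

[15] Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang, Stochastic continuous submodular maximization: boosting via non-oblivious function, ICML 2022.

[16] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, ICML 2003.

[17] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák, Maximizing a monotone submodular function subject to a matroid constraint, SIAM J. Comput. 40 (2011).

[18] U. Feige, V. S. Mirrokni, J. Vondrák, Maximizing non-monotone submodular functions, SIAM J. Comput. 40 (2011).
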